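\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\x}{\mathbf{x}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\mub}{\boldsymbol{\mu}}
\newcommand{\omb}{\boldsymbol{\omega}}
\newcommand{\phb}{\boldsymbol{\phi}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Refine}{\mathrm{Refine}}
\newcommand{\gap}{\mathrm{gap}}

\title{Minimax Regret of Decentralized Linear Bandits on Every Graph,\\ with and without Safety Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

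\begin{document}
\maketitle

\begin{abstract}
We study $N$ agents that play a common $d$-dimensional stochastic linear bandit for $T$ rounds and communicate along the edges of a connected graph. For every graph, every horizon and every $d\ge3$, we determine the minimax network regret up to a universal constant. With unit noise it is
\[
\sum_{i=1}^N\sum_{t=1}^T\min\Big\{1,\frac{d}{\sqrt{tN_i(t)}}\Big\},
\]
where $N_i(t)$ counts the agents at distance less than $t$ from agent $i$. On a graph of diameter $D$ this is $O(d\sqrt{NT}+Nd\log(1+D/d))$, and a ring attains this order. Compared with the DLUCB bound of Amani and Thrampoulidis and with later work, the main term has no logarithmic factor, and the regret of delay is logarithmic, rather than linear, in the consensus time. We then treat an unknown linear safety constraint with a small margin. Here too we determine the minimax regret up to a universal constant on every graph, provided that $d$ exceeds a logarithmic confidence term. Safety multiplies the noise level by the inverse margin and adds a warm-up cost, for which we give an explicit formula in terms of the graph. Both algorithms send $\tilde O(Nd)$ numbers in total. The lower bounds allow unlimited messages.
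\end{abstract}

\section{Introduction}

A network of agents facing the same linear bandit can learn faster than any one of its members, but observations take time to travel. Amani and Thrampoulidis \cite{AT21} studied this problem on arbitrary connected graphs. Their algorithm DLUCB has regret $O(d\log(NT)\sqrt{NT})$ plus a \emph{regret of delay}. The latter is proportional to the number $S$ of rounds that accelerated gossip needs to reach consensus. They proved a similar guarantee when all actions must obey an unknown linear constraint.

These results leave open how much regret a given network actually forces. On a ring, $S$ is at least of order $N$, although each agent hears about order $t^2$ observations in its first $t\le N$ rounds. Safety raises a further question. Informative actions can be played only after they have been certified, and each step of certification has to wait for communication. This paper gives matching upper and lower bounds for both problems.

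\textbf{Notation.} Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to universal constants. We write $\rho(i,j)$ for graph distance and $D$ for the diameter. For integers $t\ge1$ and real $n>0$, let
\[
B_i(t)=\{j:\rho(i,j)<t\},\qquad N_i(t)=|B_i(t)|,\qquad \tau_i(n)=\min\{t\ge1:tN_i(t)\ge n\}.
\]
Thus $\tau_i(n)$ is the time scale on which agent $i$ can gather $n$ observations.

\subsection{Problem formulation}

{\bf Decentralized Linear Bandit.} We use the model of \cite{AT21}. The decision set $\Dc\subset\R^d$ is convex, compact and known. In round $t\in[T]$, agent $i\in[N]$ plays $\x_{i,t}\in\Dc$ and sees $y_{i,t}=\langle\thb_*,\x_{i,t}\rangle+\eta_{i,t}$, with $\thb_*$ unknown.

{\bf Communication Model.} The agents are the vertices of a known connected undirected graph $G$. At the end of each round, adjacent agents may exchange messages.

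{\bf Safety.} In the safe problem, $\x$ is \emph{safe} if $\langle\mub_*,\x\rangle\le c$, where $c$ is known and $\mub_*$ is not. Each play also reveals $z_{i,t}=\langle\mub_*,\x_{i,t}\rangle+\zeta_{i,t}$. The agents know an action $\x_0\in\Dc$ and its cost $c_0=\langle\mub_*,\x_0\rangle<c$. Put
\[
\gamma=c-c_0,\qquad \kappa=1+2/\gamma .
\]
In the unconstrained problem all actions count as safe, $\x_0\in\Dc$ is arbitrary, and $\kappa=1$.

{\bf Goal.} Let $\x_*$ be a safe action of largest mean reward and let $\Delta_{i,t}=\langle\thb_*,\x_*-\x_{i,t}\rangle$. The agents should play only safe actions and keep the network regret $R_T=\sum_{i,t}\Delta_{i,t}$ small.

\subsection{Contributions}

\textbf{Relay.} We give an algorithm whose expected regret is minimax optimal up to a universal constant on every graph and at every horizon (Theorem~\ref{thm:main}). This improves the main theorem of \cite{AT21} in both of its terms. See Sections~\ref{sec:protocol} and~\ref{sec:relay}.

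\textbf{A lower bound at all scales.} On a ring, logarithmically many time scales contribute equally to the regret. A sharp lower bound therefore needs one family of instances that is hard at all of them, and it must prevent early exploration from paying for the later scales. We obtain both properties from a decision set built on a Cantor set, combined with Hardy's inequality. See Appendix~\ref{app:lower}.

\textbf{Safe-Relay.} We give a safe algorithm with a regret bound for each individual agent, and a lower bound that matches its network regret when $d$ is at least logarithmic (Theorem~\ref{thm:safe}). The answer contains a warm-up term that is not determined by how many observations an agent has seen. See Section~\ref{sec:safe}.

\subsection{Related works}

{\bf Decentralized Bandits.} Distributed linear bandits were studied with peer-to-peer communication in \cite{KSL16} and with a server in \cite{WHCW20}. For general graphs, the closest results are those of \cite{AT21} and the DecBE-LUCB algorithm of \cite{ALGY23}, which treats finitely many arms with stochastic contexts and has regret of delay $O(NS)$. For a single agent with loss-independent stochastic delays, \cite{SZM26} obtains a dimension-free penalty linear in the mean delay. For $K$-armed stochastic bandits, \cite{BLM24} shows that individual regret need not depend on the diameter. Letting agents follow a nearby center is an idea from \cite{BM19}. Distributed adversarial linear bandits, a different model, are studied in \cite{QZC26}.

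{\bf Safe Bandits.} The single-agent problem was developed in \cite{AAT19,MAAT21,PGBJ21}. We borrow from \cite{HTA24} the idea of keeping an optimistic set of actions and scaling its members down until they are safe. That paper also gives a safe elimination algorithm for finite star-convex sets. The work \cite{AOML24} considers networks with heterogeneous parameters and constraints in expectation. We know of no earlier graph-dependent lower bound for safe linear bandits.

{\bf Tools.} Elimination with optimal designs is standard \cite[Ch.~22]{LS20}, and our exact designs use the exchange argument of \cite{Fed72,MSTX19}. Teams are selected by the greedy rule of Mettu and Plaxton for facility location \cite{MP03}, and their cost is charged to radii in the spirit of \cite{BCIS05}. The lower bounds use Assouad's method (see \cite{Tsy09}) and the observation of \cite{RT10} that on a curved decision set small regret limits information.

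\section{Decentralized Linear Algorithms}

Section~\ref{sec:protocol} describes how agents share work, Section~\ref{sec:relay} gives the algorithm and its regret, and Section~\ref{sec:comp} compares it with earlier methods. The building blocks are stated so that they also serve the safe problem. The following assumptions hold throughout.

\begin{assumption}[Subgaussian Noise]\label{as:noise}
The pairs $(\eta_{i,t},\zeta_{i,t})$ are independent across $(i,t)$, and each entry is centered and $\sigma$-subGaussian for a known $\sigma\ge d^{-1/2}$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bdd}
The set $\Dc$ and the vectors $\thb_*,\mub_*$ lie in the unit ball.
\end{assumption}

For upper bounds, a smaller $\sigma$ can be replaced by $d^{-1/2}$. This loses nothing against \cite{AT21}, whose confidence radius is always at least $1$. Define
\begin{equation}\label{eq:Psi}
a=\kappa\sigma d,\qquad
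\psi_i(a)=\sum_{t=1}^T\min\Big\{1,\frac{a}{\sqrt{tN_i(t)}}\Big\},\qquad
\Psi(a)=\sum_{i=1}^N\psi_i(a).
\end{equation}
Since $a\ge1$, we have $\psi_i(a)\ge1$ and $\Psi(a)\ge N$.

\subsection{Information-sharing protocol}\label{sec:protocol}

{\bf Batches.} Let $r\ge\tau_j(n)$. Agent $j$ can have any list of $n$ actions played by $B_j(r)$ within $3r$ rounds. It uses $r$ rounds to distribute the list along a shortest-path tree. The actions are played in $n$ predetermined slots during the next $r$ rounds. The results return in the last $r$ rounds.

{\bf Layers.} Work is organized in layers $p=1,2,\dots$, which different agents enter at different times. Layer $p$ is specified by positive integer radii $(r_i^p)_{i\in[N]}$. Scan the agents in nondecreasing order of radius, and call $j$ a \emph{candidate} if no earlier candidate is at distance less than $2r_j^p$ from it. Starting from $t_i^0=0$, define the clocks
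\begin{equation}\label{eq:clock}
t_i^p=\min_{j\text{ a candidate}}\big\{t_j^{p-1}+3r_j^p+\rho(i,j)\big\}.
\end{equation}
Agent $i$ is in layer $p$ during the rounds $(t_i^{p-1},t_i^p]$.

A candidate $j$ is a \emph{leader} if $t_j^p=t_j^{p-1}+3r_j^p$. Its \emph{team} is $B_j(r_j^p)$, and its \emph{window} consists of the rounds $(t_j^{p-1}+r_j^p,\,t_j^{p-1}+2r_j^p]$. A leader may use its team during its window, and it has an output ready at the end of round $t_j^p$. Any other agent $i$ copies the output from a fixed neighbor whose clock is $t_i^p-1$. Following these neighbors leads to a leader, which we call the \emph{supplier} of $i$ in layer $p$. The whole schedule is deterministic and known in advance.

\begin{lemma}[Schedule]\label{lem:schedule}
Every non-leader has a neighbor as required above. Moreover:
\begin{enumerate}
\item[(i)] $3\le t_i^p-t_i^{p-1}\le7r_i^p$ and $|t_i^p-t_j^p|\le\rho(i,j)$ for all $i,j$.
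\item[(ii)] The teams of a layer are disjoint. If $i$ is in the team of $j$, then $r_i^p\ge r_j^p/2$, and the window of $j$ is contained in $(t_i^{p-1},t_i^p]$.
\end{enumerate}
\end{lemma}

By (ii), no agent is ever asked to play for two teams at once, even across layers.

\subsection{Decentralized linear elimination}\label{sec:relay}

Let $f(\x)=\langle\thb_*,\x\rangle$ and $\nu(\x)=(\langle\mub_*,\x\rangle-c_0)/\gamma$, with $\nu\equiv0$ in the unconstrained problem. So $\x$ is safe exactly when $\nu(\x)\le1$. Call a compact set $X\subseteq\Dc$ an \emph{$\epsilon$-shortlist} if $\x_*\in X$ and
\[
\nu(\x)\le1+\epsilon,\qquad f(\x_*)-f(\x)\le4\epsilon\qquad\text{for all }\x\in X.
\]
The set $\Dc$ is a $\kappa$-shortlist. Define the contraction $\pi_\epsilon(\x)=\x_0+(\x-\x_0)/(1+\epsilon)$.

For $0<\epsilon'\le\epsilon$ and $\lambda\ge0$, the procedure $\Refine(X,\epsilon,\epsilon',\lambda)$ uses one batch of size
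\begin{equation}\label{eq:n}
n=\big\lceil192\,\kappa^2\sigma^2d(d+\lambda)(1+\epsilon)^2/\epsilon'^2\big\rceil.
\end{equation}
\begin{enumerate}
\item Play points $\pb_1,\dots,\pb_n\in\pi_\epsilon(X)$ that maximize the determinant of $\V=\sum_l\pb_l\pb_l^T$ on the span of $\pi_\epsilon(X)$. Let $\hat\thb,\hat\mub$ be the least-squares estimates in that span.
\item Set $\hat f(\x)=(1+\epsilon)\langle\hat\thb,\pi_\epsilon(\x)\rangle$ and $\hat\nu(\x)=(1+\epsilon)(\langle\hat\mub,\pi_\epsilon(\x)\rangle-c_0)/\gamma$. Without a constraint, set $\hat\nu\equiv0$.
\item Let $Y=\{\x\in X:\hat\nu(\x)\le1+\epsilon'/2\}$. Return $\{\x\in Y:\hat f(\x)\ge\max_Y\hat f-3\epsilon'\}$, or return $X$ if $Y$ is empty.
\end{enumerate}
All ties are broken by a fixed rule.

\begin{lemma}[Refinement]\label{lem:refine}
Let $X$ be an $\epsilon$-shortlist. Every action in $\pi_\epsilon(X)$ is safe and has regret at most $6\epsilon$. Conditionally on the rounds before its batch, $\Refine(X,\epsilon,\epsilon',\lambda)$ returns an $\epsilon'$-shortlist with probability at least $1-e^{-\lambda}$.
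\end{lemma}

{\bf The algorithm Relay.} Consider the unconstrained problem. A single chain of refinements would never recover from an early error, and guarding against such errors costs logarithmic factors. Relay instead restarts in every epoch, and lets only a few teams repeat the coarse steps.

Epoch $\ell=1,2,\dots$ consists of the layers $(\ell,1),\dots,(\ell,\ell)$. Layer $(\ell,k)$ uses the call
\[
\Refine\big(\,\cdot\,,2^{1-k},2^{-k},2(\ell-k)\big).
\]
Its radii are $\tau_i(n_{\ell,k})$, where $n_{\ell,k}$ is the batch size of this call.
\begin{enumerate}
\item A leader of layer $(\ell,\ell)$ is \emph{active} if its clock in that layer is less than $T$. For $k<\ell$, the active leaders of layer $(\ell,k)$ are the suppliers, in that layer, of the active leaders of layer $(\ell,k+1)$.
\item Each active leader applies the call to the set it received in the preceding layer, or to $\Dc$ if $k=1$. Other leaders run no batch.
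\item Whenever an agent in epoch $\ell$ is not playing for a batch, it plays its \emph{default} action. For $\ell=1$ this is $\x_0$. For $\ell>1$ it is a point of $\pi_{2^{1-\ell}}(X)$, where $X$ is the set it received in layer $(\ell-1,\ell-1)$.
\end{enumerate}
The set in step 3 is available. If an agent enters epoch $\ell$ within the horizon, its clock in layer $(\ell-1,\ell-1)$ is less than $T$, and hence so is that of its supplier.

\begin{theorem}[Minimax regret]\label{thm:main}
Consider the unconstrained problem under Assumptions~\ref{as:noise} and~\ref{as:bdd}, so that $a=\sigma d$. For every connected graph and every $T\ge1$:
\begin{enumerate}
\item[(a)] Relay satisfies $\E R_T\le C\Psi(a)$.
\item[(b)] If $d\ge3$, there is a decision set, depending only on $d$, on which every algorithm has $\PP(R_T\ge\Psi(a)/C)\ge1/7$ for some $\thb_*$ and $\mathcal N(0,\sigma^2)$ noise. Messages may be arbitrarily long.
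\end{enumerate}
Hence, for $d\ge3$, the minimax expected regret over decision sets and parameters is $\asymp\Psi(\sigma d)$.
\end{theorem}

The lemmas and part (a) are proved in Appendix~\ref{app:upper}, and part (b) in Appendix~\ref{app:lower}. A high-probability bound for each agent is the case $\kappa=1$ of Theorem~\ref{thm:safe}(a).

\begin{corollary}[Regret of delay]\label{cor:delay}
On every connected graph,
\[
\Psi(a)\le2a\sqrt{NT}+2Na\log(1+D/a).
\]
On a ring with $a\le N\le T$, the two sides are of the same order.
\end{corollary}

\begin{proof}
For $t\le D$ we have $N_i(t)\ge t$, so the summand in \eqref{eq:Psi} is at most $2a/(a+t)$. For $t>D$ it is at most $a/\sqrt{Nt}$. Summing gives the inequality. On a ring, $N_i(t)\le2t$ gives $\psi_i(a)\gtrsim a\log(1+N/a)$, and $N_i(t)\le N$ gives $\psi_i(a)\ge a\sqrt{T/N}$.
\end{proof}

\subsection{Communication cost and comparison to the state of the art}\label{sec:comp}

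{\bf Communication.} Let $L=\log(e\kappa NT)$. Since $n_{\ell,\ell}\ge4^\ell$, only $O(L)$ epochs begin within the horizon. A set is described by the estimates that produced it, which take $O(dL)$ numbers. The results of a batch are returned as the sums $\sum_l y_l\pb_l$ (and $\sum_l z_l\pb_l$), added up along the tree. Each of the $O(L^2)$ layers uses $O(N)$ messages, so Relay sends $O(NdL^3)$ numbers in total.

One can also meet the $\mathrm{poly}(Nd)$ limit per round imposed in \cite{AT21}. Forwarding raw observations along shortest paths takes at most $2N$ numbers per neighbor and round, and everything else can be recomputed because the algorithm is deterministic.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Algorithm & Main term & Regret of delay & Communication\\
\midrule
DLUCB \cite{AT21} & $d\log(NT)\sqrt{NT}$ & $NSd\log(NT)$ & $dN^2TS$\\
RC-DLUCB \cite{AT21} & $d\log^2(NT)\sqrt{NT}$ & $NSd^{1.5}\log^{1.5}(NT)$ & $d^3N^{2.5}S$\\
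DELB \cite{WHCW20} & $d\sqrt{NT\log T}$ & needs a server & $\tilde O(dN)$\\
DecBE-LUCB \cite{ALGY23} & $\tilde O(\sqrt{dN(T+S)})$, $K$ arms & $NS$ & $\tilde O(S\delta_{\max}dN)$\\
Relay & $d\sqrt{NT}$ & $Nd\log(1+D/d)$ & $dNL^3$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for $\sigma=1$. Here $S$ is the consensus time and $\delta_{\max}$ the largest degree. DecBE-LUCB is for $K$ arms with stochastic contexts, and its main term hides factors of $\log K$.}
\label{table:comp}
\end{table}

{\bf DLUCB.} In \cite[Theorem~2]{AT21}, with regularization parameter $1$, the regret of delay is printed as $2Sd\log(1+NT/d)$. The proof of Lemma~2 there counts exceptional rounds, each of which contains $N$ plays, so Table~\ref{table:comp} includes a factor $N$. Some correction is necessary. For $T=1$, fixed $d\ge3$ and graphs with constant spectral gap, the printed bound is $O(\sqrt N\log N)$, whereas Theorem~\ref{thm:main}(b) gives $\Omega(N)$.

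{\bf Dependence on the graph.} Consensus requires every agent to hear from every other, so $D\le S$. Our regret of delay is therefore never of larger order than the $NS$ of DecBE-LUCB. On a ring, $NS$ is $\Omega(N^2)$, while ours is $O(Nd\log(1+N/d))$. The earlier contextual algorithms do allow changing decision sets, which we do not treat.

\section{Safe Decentralized Linear Bandits}\label{sec:safe}

At the start, the agents can be sure of the safety of $\pi_\kappa(\Dc)$, a small copy of the decision set. By Lemma~\ref{lem:refine}, a team can pass from a $\kappa$-shortlist to a $1$-shortlist in $2k$ successive batches of size roughly $a^2\kappa^{1/k}$. The best $k$ depends on the graph near the team, and an agent may do better by waiting for a well-connected team elsewhere. This leads to the \emph{warm-up time}
\begin{equation}\label{eq:w}
w_i(a)=\min_{j\in[N]}\ \min_{1\le k\le1+2\log\kappa}\Big\{\rho(i,j)+k\,\tau_j\big(a^2\kappa^{1/k}\big)\Big\},
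\qquad W(a)=\sum_{i=1}^N\min\{T,w_i(a)\},
\end{equation}
where $k$ is an integer. For $\delta\in(0,1)$, put
\[
\Lambda=\log(4NL/\delta),\qquad \bar a=\kappa\sigma\sqrt{d(d+\Lambda)}.
\]

{\bf The algorithm Safe-Relay.} All leaders are active, and all calls of $\Refine$ use $\lambda=\Lambda$.
\begin{enumerate}
\item \emph{Layer 1.} Let $k_j$ minimize $k\tau_j(768\bar a^2\kappa^{1/k})$ over the range in \eqref{eq:w}, and let $r_j^1$ be six times the minimum. A leader $j$ starts from $\Dc$ and makes $2k_j$ successive calls, through the accuracies $\kappa^{1-s/(2k_j)}$ for $s=0,\dots,2k_j$. Each batch has size at most $\lceil768\bar a^2\kappa^{1/k_j}\rceil$, so all the calls fit within its team and window. The default action is $\x_0$.
\item \emph{Layer $\ell+1$, for $\ell\ge1$.} The radii are $\tau_i(768\bar a^24^\ell)$. Each leader applies $\Refine(\cdot,2^{1-\ell},2^{-\ell},\Lambda)$ to the set it received in layer $\ell$. An agent that received $X$ in layer $\ell$ uses a point of $\pi_{2^{1-\ell}}(X)$ as its default.
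\end{enumerate}
Counting as in Section~\ref{sec:comp}, this algorithm sends $O(NdL^2)$ numbers.

\begin{theorem}[Minimax safe regret]\label{thm:safe}
Let Assumptions~\ref{as:noise} and~\ref{as:bdd} hold. For every connected graph and every $T\ge1$:
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, Safe-Relay plays only safe actions and every agent $i$ has
\[
\sum_{t=1}^T\Delta_{i,t}\le C\big(\psi_i(\bar a)+\min\{T,w_i(\bar a)\}\big).
\]
\item[(b)] Let $\gamma\le1/6$ and $d\ge\max\{4,\log(N\log\kappa)\}$. There is a decision set on which every algorithm, for some instance with margin $\gamma$ and $\mathcal N(0,\sigma^2)$ noise, has
\[
\PP\big(\text{some action is unsafe, or }R_T\ge(\Psi(a)+W(a))/C\big)\ge1/7.
\]
With $W(a)$ omitted, this holds for every $d\ge3$.
\end{enumerate}
Hence, if $\delta\le1/8$, $\gamma\le1/6$ and $d\ge\Lambda$, the smallest regret that can be guaranteed together with safety, with probability $1-\delta$ on every instance, is $\asymp\Psi(a)+W(a)$.
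\end{theorem}

The proof is in Appendix~\ref{app:safe}.

{\bf Comparison with Safe-DLUCB.} For $n\ge1$ we have $\tau_i(n)\lesssim\min\{D,\sqrt n\}+n/N$. Taking $j=i$ and $k=1+\lfloor\log\kappa\rfloor$ in \eqref{eq:w}, and using Corollary~\ref{cor:delay}, part (a) gives
\[
R_T\lesssim\bar a\sqrt{NT}+N\bar a\log(1+D/\bar a)+\big(N\min\{D,\bar a\}+\bar a^2\big)\log(e\kappa).
\]
The main term is $\kappa\sigma\sqrt{d(d+\Lambda)NT}$, against order $\kappa\sigma d\log(NT)\sqrt{NT}$ in \cite[Theorem~3]{AT21}. The other terms grow only logarithmically in $D$ once $D\ge\bar a$.

{\bf The warm-up cost.} Let $\gamma\le1/6$. A single agent has $w_1(a)\asymp a^2\log\kappa$. On a ring with $N\ge a$, we have $\tau_j(n)\ge\sqrt{n/2}$ and $\tau_j(ea^2)\lesssim a$, so $w_i(a)\asymp a\log\kappa$. On a long ring an agent has by then seen order $a^2\log^2\kappa$ observations, a factor $\log\kappa$ more than a single agent needs. The warm-up can also dominate the regret. If $N=T=\lceil a\log\kappa\rceil$, then $W(a)\asymp Na\log\kappa$ while $\Psi(a)\asymp Na\log\log\kappa$.

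\section{Conclusion}

The growth of graph balls determines the minimax regret of decentralized linear bandits up to a universal constant. It also determines the minimax safe regret in the range of Theorem~\ref{thm:safe}. For $3\le d<\Lambda$, our safe upper and lower bounds may differ by a factor $O(\sqrt{\Lambda/d}\,\log\kappa)$, and we have not closed this gap. We have not optimized constants or computation. Sharp bounds for changing decision sets or unknown graphs are natural next questions.

\begin{thebibliography}{WHCW20}

\bibitem[AAT19]{AAT19} S.~Amani, M.~Alizadeh, C.~Thrampoulidis. Linear stochastic bandits under safety constraints. NeurIPS, 2019.

\bibitem[ALGY23]{ALGY23} S.~Amani, T.~Lattimore, A.~Gy\"orgy, L.~F.~Yang. Distributed contextual linear bandits with minimax optimal communication cost. ICML, 2023. arXiv:2205.13170.

\bibitem[AOML24]{AOML24} A.~Afsharrad, P.~Oftadeh, A.~Moradipari, S.~Lall. Cooperative multi-agent constrained stochastic linear bandits. arXiv:2410.17382, 2024.

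\bibitem[AT21]{AT21} S.~Amani, C.~Thrampoulidis. Decentralized multi-agent linear bandits with safety constraints. AAAI, 2021. arXiv:2012.00314.

\bibitem[BCIS05]{BCIS05} M.~B\u{a}doiu, A.~Czumaj, P.~Indyk, C.~Sohler. Facility location in sublinear time. ICALP, 2005.

\bibitem[BLM24]{BLM24} I.~Barnea, T.~Lancewicki, Y.~Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501, 2024.

\bibitem[BM19]{BM19} Y.~Bar-On, Y.~Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS, 2019.

\bibitem[Fed72]{Fed72} V.~V.~Fedorov. \emph{Theory of Optimal Experiments}. Academic Press, 1972.

\bibitem[HLP52]{HLP52} G.~H.~Hardy, J.~E.~Littlewood, G.~P\'olya. \emph{Inequalities}, 2nd edition. Cambridge University Press, 1952.

\bibitem[HTA24]{HTA24} S.~Hutchinson, B.~Turan, M.~Alizadeh. Directional optimism for safe linear bandits. AISTATS, 2024. arXiv:2308.15006.

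\bibitem[KSL16]{KSL16} N.~Korda, B.~Sz\"or\'enyi, S.~Li. Distributed clustering of linear bandits in peer to peer networks. ICML, 2016.

\bibitem[LS20]{LS20} T.~Lattimore, C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[MAAT21]{MAAT21} A.~Moradipari, S.~Amani, M.~Alizadeh, C.~Thrampoulidis. Safe linear Thompson sampling with side information. \emph{IEEE Transactions on Signal Processing}, 2021.

\bibitem[MP03]{MP03} R.~R.~Mettu, C.~G.~Plaxton. The online median problem. \emph{SIAM Journal on Computing}, 2003.

\bibitem[MSTX19]{MSTX19} V.~Madan, M.~Singh, U.~Tantipongpipat, W.~Xie. Combinatorial algorithms for optimal design. COLT, 2019.

\bibitem[PGBJ21]{PGBJ21} A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett, H.~Jiang. Stochastic bandits with linear constraints. AISTATS, 2021.

\bibitem[QZC26]{QZC26} H.~Qiu, M.~Zhang, N.~Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: a black-box approach. arXiv:2602.06404, 2026.

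\bibitem[RT10]{RT10} P.~Rusmevichientong, J.~N.~Tsitsiklis. Linearly parameterized bandits. \emph{Mathematics of Operations Research}, 2010.

\bibitem[SZM26]{SZM26} O.~Schlisselberg, M.~Zhang, Y.~Mansour. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656, 2026.

\bibitem[Tsy09]{Tsy09} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[WHCW20]{WHCW20} Y.~Wang, J.~Hu, X.~Chen, L.~Wang. Distributed bandit learning: near-optimal regret with efficient communication. ICLR, 2020. arXiv:1904.06309.

\end{thebibliography}

\appendix

\section{Regret analysis of Relay}\label{app:upper}

\subsection{Proof of Lemma \ref{lem:schedule}}

The right side of \eqref{eq:clock} is a minimum of functions that are $1$-Lipschitz in $i$. This gives the second claim in (i), and then $t_i^p\ge t_i^{p-1}+3$ follows from $t_j^{p-1}+\rho(i,j)\ge t_i^{p-1}$.

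If $i$ is not a leader, the minimum in \eqref{eq:clock} is attained at some $j\ne i$. The next vertex on a shortest path from $i$ to $j$ has clock at most $t_i^p-1$, and equality holds by the Lipschitz property.

Drop the superscript on the radii. The scanning rule has two consequences. Distinct candidates $j,j'$ satisfy $\rho(j,j')\ge2\max\{r_j,r_{j'}\}$, so teams are disjoint. Also, every $i$ has a candidate $j'$, possibly itself, with $r_{j'}\le r_i$ and $\rho(i,j')<2r_i$. Hence
\[
t_i^p\le t_i^{p-1}+2\rho(i,j')+3r_{j'}\le t_i^{p-1}+7r_i .
\]
Now let $i$ be in the team of $j$. If $j'=j$, then $r_i\ge r_j$. Otherwise $2r_j\le\rho(j,j')<r_j+2r_i$, so $r_i>r_j/2$. Finally, $t_i^{p-1}\le t_j^{p-1}+r_j$ and $t_i^p\ge t_j^p-r_j=t_j^{p-1}+2r_j$, which is the claim about the window. \qed

\subsection{Proof of Lemma \ref{lem:refine}}

Since $\nu$ is affine with $\nu(\x_0)=0$, and $f$ is linear,
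\begin{equation}\label{eq:shrink}
(1+\epsilon)\nu(\pi_\epsilon(\x))=\nu(\x),\qquad
(1+\epsilon)f(\pi_\epsilon(\x))=f(\x)+\epsilon f(\x_0).
\end{equation}
Moreover $\pi_\epsilon(\x)\in\Dc$ and $|f(\x)-f(\pi_\epsilon(\x))|\le2\epsilon$ for all $\x\in\Dc$. This proves the first claim.

\paragraph{The design.} Work in the span of $\pi_\epsilon(X)$, of dimension $d'\le d$. If $d'=0$ the predictions are exact, so assume $d'\ge1$. Assumption~\ref{as:noise} and \eqref{eq:n} give $n\ge2d$, so $\V$ is invertible on the span. Fix $\pb\in\pi_\epsilon(X)$, and put $h=\pb^T\V^{-1}\pb$ and $h_l=\pb_l^T\V^{-1}\pb_l$. Replacing $\pb_l$ by $\pb$ multiplies $\det\V$ by
\[
(1-h_l)(1+h)+(\pb_l^T\V^{-1}\pb)^2,
\]
which is at most $1$ by maximality. Summing over $l$ gives $(n-d')(1+h)+h\le n$. Thus $h\le d'/(n-d'+1)\le2d/n$.

\paragraph{The estimates.} The noise in the batch is independent of the design. The vector $\V^{-1/2}\sum_l\eta_l\pb_l$ is therefore $\sigma$-subGaussian in every unit direction, and the same holds with $\zeta$ in place of $\eta$. Take a union bound over a $1/2$-net of the sphere of size at most $5^d$. With probability at least $1-e^{-\lambda}$, both vectors have squared norm at most
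\[
8\sigma^2(d\log5+\log2+\lambda)\le24\sigma^2(d+\lambda).
\]
By Cauchy--Schwarz, both prediction errors on $\pi_\epsilon(X)$ are then at most
\[
\sqrt{48\sigma^2d(d+\lambda)/n}\le\frac{\epsilon'}{2\kappa(1+\epsilon)}.
\]
So \eqref{eq:shrink} gives $|\hat\nu-\nu|\le\epsilon'/2$ and $|\hat f-f-\epsilon f(\x_0)|\le\epsilon'/2$ on $X$.

\paragraph{The output.} It follows that $\x_*\in Y$ and that $\nu\le1+\epsilon'$ on $Y$. For $\x\in Y$ the action $\pi_{\epsilon'}(\x)$ is safe, so $f(\x)\le f(\x_*)+2\epsilon'$ and $\hat f(\x)\le\hat f(\x_*)+3\epsilon'$. Thus $\x_*$ is retained. Any retained $\x$ has $\hat f(\x)\ge\hat f(\x_*)-3\epsilon'$, and hence $f(\x)\ge f(\x_*)-4\epsilon'$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

Let $T_{i,k}=\min\{T,\tau_i(a^24^k)\}$. We use two facts, valid for every $a\ge1$ and $M\ge1$:
\begin{equation}\label{eq:dyadic}
\tau_i(Mn)\le\lceil M\rceil\tau_i(n),\qquad \sum_{k\ge0}2^{-k}T_{i,k}\le4\psi_i(a).
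\end{equation}
The first holds because $N_i$ is nondecreasing. For the second, note that
\[
T_{i,k}\le1+\#\{t\le T:2^{-k}<a/\sqrt{tN_i(t)}\}.
\]
Summing the geometric series separately for each $t$ gives $2+2\psi_i(a)\le4\psi_i(a)$. By \eqref{eq:n} we also have
\begin{equation}\label{eq:nlk}
a^24^k\le n_{\ell,k}\lesssim(1+\ell-k)a^24^k.
\end{equation}

\paragraph{One chain.} Tracing suppliers back from an active leader of layer $(\ell,\ell)$ gives a deterministic chain of $\ell$ successive calls. Let its sets be $\Dc=X_0\supseteq X_1\supseteq\dots\supseteq X_\ell$, and write $\gap(X)=\max_{\x\in X}(f(\x_*)-f(\x))$. If the first $k$ calls succeed, then $\gap(X_k)\le4\cdot2^{-k}$. If the first failure is at call $s\le k$, then $\gap(X_k)\le\gap(X_{s-1})\le8\cdot2^{-s}$. By Lemma~\ref{lem:refine},
\[
\E\gap(X_k)\le4\cdot2^{-k}+8\sum_{s\le k}2^{-s}e^{-2(\ell-s)}\le16\cdot2^{-k}.
\]
So any action selected from $\pi_{2^{-k}}(X_k)$ has expected regret at most $18\cdot2^{-k}$.

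\paragraph{Default plays.} A default play in epoch $\ell$ has expected regret $\lesssim2^{-\ell}$. By Lemma~\ref{lem:schedule}(i), \eqref{eq:dyadic} and \eqref{eq:nlk}, agent $i$ spends $\lesssim(1+\ell-k)T_{i,k}$ of the first $T$ rounds in layer $(\ell,k)$. Its default plays therefore cost, up to a constant,
\[
\sum_{\ell\ge1}2^{-\ell}\sum_{k=1}^{\ell}(1+\ell-k)T_{i,k}=4\sum_{k\ge1}2^{-k}T_{i,k}\le16\psi_i(a).
\]

\paragraph{Batch plays.} Every batch of epoch $\ell$ lies on the chain of some active leader $j$ of layer $(\ell,\ell)$. The expected cost of that chain is
\[
\lesssim\sum_{k\le\ell}2^{-k}n_{\ell,k}\lesssim a^22^\ell\le2^{-\ell}n_{\ell,\ell}.
\]
The radius $r=\tau_j(n_{\ell,\ell})$ is less than $T$ because $j$ is active. By Lemma~\ref{lem:schedule}(ii),
\[
n_{\ell,\ell}\le rN_j(r)\le2\sum_{i\in B_j(r)}\min\{T,\tau_i(n_{\ell,\ell})\}\lesssim\sum_{i\in B_j(r)}T_{i,\ell}.
\]
These teams are disjoint, so the batches of epoch $\ell$ cost $\lesssim2^{-\ell}\sum_iT_{i,\ell}$. Summing over $\ell$ with \eqref{eq:dyadic} completes the proof. \qed

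\section{A lower bound at all scales}\label{app:lower}

This appendix proves Theorem~\ref{thm:main}(b), and Theorem~\ref{thm:safe}(b) with $W(a)$ omitted.

\subsection{The instances}\label{app:instances}

Let $m=d-2$. Let $U$ be a compact convex subset of the unit ball of $\R^m$ containing $0$. Let $F:U\to[0,1]$ be convex and differentiable, with $F(0)=0$ and $\|\nabla F\|\le1$. For a hidden point $\ub\in U$, and for $\vb\in U$ and $F(\vb)\le b\le1$, put
\[
q_\ub(\vb,b)=b-F(\ub)-\langle\nabla F(\ub),\vb-\ub\rangle\ge0 .
\]
This vanishes at $(\ub,F(\ub))$. It equals $\langle\phb_\ub,(1,\vb,b)\rangle$, where
\[
\phb_\ub=\big(\langle\nabla F(\ub),\ub\rangle-F(\ub),\,-\nabla F(\ub),\,1\big).
\]
The first entry of $\phb_\ub$ lies in $[0,1]$. Actions have the form $\x=\frac\alpha2(1,\vb,b)$, with $(\vb,b)=0$ by convention if $\alpha=0$. All noise variables are independent $\mathcal N(0,\sigma^2)$.

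\emph{Unconstrained instance.} Let $\Dc$ consist of the actions with $\alpha=1$. Put $\thb_*=-\phb_\ub/3$ and $g=1$. The mean reward is $-q_\ub/6$, so the regret is $\Delta=q_\ub/6$.

\emph{Safe instance.} Let $\Dc$ consist of the actions with $\alpha\in[0,1]$. Put $g=6\gamma\le1$, $\x_0=0$, $c=\gamma$, $\thb_*=\mathbf e_1$ and $\mub_*=(\phb_\ub+g\mathbf e_1)/3$, where $\mathbf e_1=(1,0,\dots,0)$. The mean cost is $\alpha(g+q_\ub)/6$, so an action is safe exactly when $\alpha(g+q_\ub)\le g$. The optimum has $\alpha=1$, and $\Delta=(1-\alpha)/2$.

In both cases $\Dc$ is convex and compact, Assumption~\ref{as:bdd} holds, and $a\asymp\sigma m/g$. Every safe action satisfies
\begin{equation}\label{eq:AB}
\alpha q_\ub\le6g\Delta,\qquad \min\{1,q_\ub/g\}\le6\Delta.
\end{equation}
Exactly one observation per play has a mean that depends on $\ub$, and it does so through the term $\pm\alpha q_\ub/6$. We absorb any other noise, and all randomness of the algorithm, into a seed known to every agent.

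\subsection{Change of measure}

The action $\x_{i,t}$ is a function of the seed and of the observations made in
\[
\Pc_{i,t}=\{(j,s):1\le s<t,\ \rho(i,j)\le t-s\}\subseteq B_i(t)\times[t].
\]
These sets increase with $t$, and $(j,s)\in\Pc_{i,t}$ implies $\Pc_{j,s}\subseteq\Pc_{i,t}$. Define
\[
Q_{i,t}=\sum_{(j,s)\in\Pc_{i,t}}\alpha_{j,s}^2\|\vb_{j,s}-\ub\|^2 .
\]
A \emph{stopping round} of agent $i$ is a stopping time with values in $[T]$ for its own sequence of actions. Fixed rounds are included.

\begin{lemma}\label{lem:com}
Let $P$ and $P'$ be the laws of one algorithm under two bounded mean functions for the observation. Let $t$ be a stopping round of agent $i$. Let $Z$ be $\sigma^{-2}$ times the sum, over the plays in $\Pc_{i,t}$, of the squared difference between the two means. For every event $E$ determined by $\x_{i,t}$ and every $z\ge0$,
\[
P(E\cap\{Z\le z\})\le e^{z/2}P'(E)^{1/2}.
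\]
\end{lemma}

\begin{proof}
List $\Pc_{i,2}$, then $\Pc_{i,3}\setminus\Pc_{i,2}$, and so on, each block in order of rounds. Every listed action is determined by the seed and the earlier listed observations, and $|\Pc_{i,t}|$ is a bounded stopping time for the list. The stopped likelihood ratio of $P$ to $P'$ is $\mathcal L=\exp(\sum_k\delta_k\xi_k-Z/2)$. Here the $\delta_k$ are the predictable differences of means divided by $\sigma$, and the $\xi_k$ are independent standard normals under $P'$. Then $\mathcal L^2e^{-Z}=\exp(2\sum_k\delta_k\xi_k-2Z)$ is a stopped exponential martingale and has $P'$-mean $1$. So $\E'[\mathcal L^2\mathbf 1\{Z\le z\}]\le e^z$, and Cauchy--Schwarz gives the claim.
\end{proof}

\subsection{The Cantor construction}

Define an increasing continuous function $\varphi:[0,1]\to[0,1]$ on the middle-thirds Cantor set by
\[
\varphi\Big(\sum_{k\ge1}2\omega_k3^{-k}\Big)=\sum_{k\ge1}8\omega_k9^{-k},\qquad\omega_k\in\{0,1\},
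\]
and extend it linearly across the gaps. On each triadic interval of length $3^{-k}$, the function $\varphi$ increases by at least $9^{-k}$. Indeed, either the interval belongs to stage $k$ of the Cantor construction and the increase is exactly $9^{-k}$, or it lies in a closed gap of some stage $k'\le k$, where the slope is $7\cdot3^{-k'}$. Every subinterval of $[0,1]$ of length $x$ contains a triadic interval of length at least $x/6$. Hence $|\varphi(x)-\varphi(x')|\ge|x-x'|^2/36$.

Take $U=[0,m^{-1/2}]^m$, write $\bar v_l=\sqrt m\,v_l$ and $\bar u_l=\sqrt m\,u_l$, and set
\[
F(\vb)=\frac1m\sum_{l=1}^m\Phi(\bar v_l),\qquad \Phi(x)=\int_0^x\varphi .
\]
Integrating the lower bound on the increments of $\varphi$, and then using Jensen's inequality, gives
\begin{equation}\label{eq:cubic}
q_\ub(\vb,b)\ge\frac1{108m}\sum_l|\bar v_l-\bar u_l|^3\ge\frac{\|\vb-\ub\|^3}{108}.
\end{equation}
Draw the $\bar u_l$ independently from the Cantor set, with independent fair digits $\omega_k$. Write $P_\ub$ for the law of the run given $\ub$, and $\PP$ for the joint law.

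\begin{lemma}[One scale]\label{lem:scale}
Fix $(i,t)$ and $n\ge|\Pc_{i,t}|$. Let $r=3^{-k}$ with $k\ge1$ and $nr^6\le\sigma^2m^2/2000$. Then
\[
\PP\big(\|\vb_{i,t}-\ub\|\le r/5,\ Q_{i,t}\le nr^2\big)\le3/4 .
\]
\end{lemma}

\begin{proof}
Fix a coordinate $l$, and obtain $\ub'$ from $\ub$ by flipping the $k$-th digit of $\bar u_l$. Then $|\bar u_l-\bar u_l'|=2r$ and $|\varphi(\bar u_l)-\varphi(\bar u_l')|=8r^2$. We have
\[
m(q_{\ub'}-q_\ub)=\big(\varphi(\bar u_l)-\varphi(\bar u'_l)\big)(\bar v_l-\bar u_l)
+\big[\Phi(\bar u_l)-\Phi(\bar u_l')-\varphi(\bar u_l')(\bar u_l-\bar u_l')\big].
\]
The bracket lies in $[0,16r^3]$, so $|q_{\ub'}-q_\ub|\le8r^2(|\bar v_l-\bar u_l|+2r)/m$. Let $Z_l$ be the variable of Lemma~\ref{lem:com} for $P_\ub$ and $P_{\ub'}$. The two means differ by $\alpha|q_{\ub'}-q_\ub|/6$, so
\begin{equation}\label{eq:Zavg}
\frac1m\sum_lZ_l\le\frac{4r^4}{\sigma^2m^2}\big(Q_{i,t}+4nr^2\big).
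\end{equation}

From now on $\vb=\vb_{i,t}$. Let $E_l(\ub)=\{|\bar v_l-\bar u_l|<r,\ Z_l\le1/4\}$ and $p_l=\PP(E_l(\ub))$. The event $|\bar v_l-\bar u_l|<r$ is disjoint from $E_l(\ub')$, and $\ub'$ has the same law as $\ub$. Lemma~\ref{lem:com} and Jensen's inequality give $p_l\le e^{1/8}\sqrt{1-p_l}$, which forces $p_l\le2/3$.

On the event in the statement, \eqref{eq:Zavg} is at most $1/100$, so at most $m/25$ coordinates have $Z_l>1/4$. On the same event, at most $m/25$ coordinates have $|\bar v_l-\bar u_l|\ge r$. Hence at least $23m/25$ of the events $E_l(\ub)$ occur. The event therefore has probability at most $\frac{25}{23}\cdot\frac23<\frac34$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:main}(b)}

For each $(i,t)$ put $n_{i,t}=tN_i(2t-1)$. Let $r_{i,t}$ be the largest $r$ allowed in Lemma~\ref{lem:scale} for $n=n_{i,t}$, and let $E_{i,t}$ be the event in that lemma. Then $r_{i,t}^3\asymp\min\{1,\sigma m/\sqrt{n_{i,t}}\}$. Since $g\le1$,
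\[
\epsilon_{i,t}:=\min\{1,r_{i,t}^3/g\}\gtrsim\min\{1,a/\sqrt{n_{i,t}}\}.
\]
The last expression is at least the summand of $\psi_i(a)$ with index $2t-1$, and those summands are nonincreasing. Therefore $\Sigma:=\sum_{i,t}\epsilon_{i,t}\gtrsim\Psi(a)$.

The random variable $\Sigma'=\sum_{i,t}\epsilon_{i,t}\mathbf 1\{E_{i,t}\text{ fails}\}$ lies in $[0,\Sigma]$ and has mean at least $\Sigma/4$. Hence $\PP(\Sigma'\ge\Sigma/8)\ge1/7$. It remains to show that $\Sigma'\lesssim R_T$ whenever all actions are safe.

Suppose that they are, and that $E_{i,t}$ fails. If $\|\vb_{i,t}-\ub\|>r_{i,t}/5$, then \eqref{eq:AB} and \eqref{eq:cubic} give $\epsilon_{i,t}\lesssim\Delta_{i,t}$. Otherwise $r_{i,t}^2<Q_{i,t}/n_{i,t}$, and the same two displays give $\alpha^2\|\vb-\ub\|^2\lesssim(g\Delta)^{2/3}$ for every play. In either case,
\begin{equation}\label{eq:either}
\epsilon_{i,t}\lesssim\Delta_{i,t}+\Big(\sum_{j\in B_i(t)}\frac{A_{j,t}}{N_i(2t-1)}\Big)^{3/2},
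\qquad A_{j,t}:=\frac1t\sum_{s=1}^t\Delta_{j,s}^{2/3}.
\end{equation}
The weights $1/N_i(2t-1)$ in the inner sum add up to at most $1$. Also, $j\in B_i(t)$ implies $B_j(t)\subseteq B_i(2t-1)$. By Jensen's inequality, the second terms in \eqref{eq:either}, summed over $i$, are at most
\[
\sum_i\sum_{j\in B_i(t)}\frac{A_{j,t}^{3/2}}{N_j(t)}=\sum_jA_{j,t}^{3/2}.
\]
Hardy's inequality \cite[Theorem~326]{HLP52} states that, for $p>1$ and $x_s\ge0$,
\[
\sum_{t\ge1}\Big(\frac1t\sum_{s\le t}x_s\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_{s\ge1}x_s^p .
\]
With $p=3/2$ it gives $\sum_{t\le T}A_{j,t}^{3/2}\le3^{3/2}\sum_{s\le T}\Delta_{j,s}$. Thus $\Sigma'\lesssim R_T$.

We have shown that, with probability at least $1/7$ under the prior, some action is unsafe or $R_T\gtrsim\Psi(a)$. The same must hold for some fixed $\ub$. This proves the claim for both instances. \qed

\medskip
The last step is the reason for the cubic growth in \eqref{eq:cubic}. The quadratic growth of a ball or a paraboloid would call for Hardy's inequality with $p=1$, where it fails.

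\section{Safe-Relay}\label{app:safe}

\subsection{Proof of Theorem \ref{thm:safe}(a)}

Layer 1 contains at most $N(2+4\log\kappa)$ calls. A call in layer $\ell+1$ has batch size at least $4^\ell$, so it can finish by round $T$ only if $4^\ell\le NT$. Hence at most $4NL$ calls finish by round $T$. By Lemma~\ref{lem:refine}, with probability at least $1-4NLe^{-\Lambda}=1-\delta$, none of them turns a valid input into an invalid output. We work on this event.

By induction along suppliers, every set that is output by layer $\ell$ and used within the horizon is a $2^{1-\ell}$-shortlist. The intermediate sets of layer 1 are also shortlists of their stated accuracies. So all actions are safe. By Lemma~\ref{lem:schedule}(ii) and Lemma~\ref{lem:refine}, every action that an agent plays in layer $\ell+1$ has regret at most $12\cdot2^{-\ell}$.

By Lemma~\ref{lem:schedule}(i) and \eqref{eq:dyadic},
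\[
t_i^1\le\min_j\{\rho(i,j)+7r_j^1\}\lesssim w_i(\bar a),\qquad
t_i^{\ell+1}-t_i^\ell\lesssim\tau_i(\bar a^24^\ell).
\]
Each play in layer 1 costs at most $2$. The regret of agent $i$ is therefore
\[
\lesssim\min\{T,w_i(\bar a)\}+\sum_{\ell\ge1}2^{-\ell}\min\{T,\tau_i(\bar a^24^\ell)\}.
\]
By \eqref{eq:dyadic}, the sum is at most $4\psi_i(\bar a)$. \qed

\subsection{How fast safe actions can grow}

Assume the hypotheses of Theorem~\ref{thm:safe}(b), so that $m\ge2$ and $\kappa\ge13$. We use the safe instance of Appendix~\ref{app:instances} with $U$ the unit ball, $F(\vb)=\|\vb\|^2/2$, and $\ub$ uniform on $U$. Then
\[
q_\ub=b-\langle\ub,\vb\rangle+\|\ub\|^2/2\ge\|\vb-\ub\|^2/2 .
\]
We use this formula to define $q_\ub$ for all $\ub\in\R^m$. Every safe action satisfies
\begin{equation}\label{eq:safeball}
\alpha\|\vb-\ub\|^2\le2g .
\end{equation}
So a safe action with large $\alpha$ must locate $\ub$ accurately, while actions with small $\alpha$ contribute little to $Q_{i,t}$.

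\begin{lemma}[Localization]\label{lem:local}
There is a universal $\chi\in(0,1)$ such that, for every $r\in(0,1]$ and every stopping round $t$ of an agent $i$,
\[
\PP\big(\|\vb_{i,t}-\ub\|\le\chi r,\ Q_{i,t}\le\sigma^2m^2/r^2\big)\le e^{-d}/4 .
\]
\end{lemma}

\begin{proof}
For $\ub'\in\R^m$, let $\tilde P_{\ub'}$ be the law of the run when the cost observation has mean $\alpha(g+q_{\ub'}-r^2/2)/6$. This is only a reference law and need not come from a valid instance. Let $\omb$ be an independent uniform unit vector, and put $\ub'=\ub+r\omb$. Then
\[
q_{\ub'}-r^2/2-q_\ub=r\langle\omb,\ub-\vb\rangle .
\]
Let $Z$ be the variable of Lemma~\ref{lem:com} for $P_\ub$ and $\tilde P_{\ub'}$. Under $\PP$, the vector $\omb$ is independent of $\ub$ and of the run, and the average of $Z$ over $\omb$ is $r^2Q_{i,t}/(36\sigma^2m)$. On the event in the statement this is at most $m/36$, so $Z\le m$ with conditional probability at least $1/2$. By Lemma~\ref{lem:com} and Jensen's inequality, the event has probability at most
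\begin{equation}\label{eq:ref}
2e^{m/2}\Big(\E\,\tilde P_{\ub'}\big(\|\vb_{i,t}-\ub'+r\omb\|\le\chi r\big)\Big)^{1/2}.
\end{equation}
The law of $(\ub',\omb)$ has density at most $2^m$ with respect to the product of the uniform laws on the ball of radius $2$ and on the unit sphere. The law $\tilde P_{\ub'}$ does not involve $\omb$. For fixed $\ub'$ and $\vb_{i,t}$, the condition in \eqref{eq:ref} confines $\omb$ to a set of diameter at most $2\chi$, and hence to a cap of angular radius $\pi\chi$. The measure of that cap is
\[
\frac{\int_0^{\pi\chi}\sin^{m-2}x\,dx}{\int_0^\pi\sin^{m-2}x\,dx}
\le\frac{(\pi\chi)^{m-1}/(m-1)}{\pi/(m-1)}\le(\pi\chi)^{m-1}.
\]
So \eqref{eq:ref} is at most $2(2e)^{m/2}(\pi\chi)^{(m-1)/2}$. Since $m-1\ge m/2$ and $d\le2m$, a small universal $\chi$ makes this at most $e^{-d}/4$.
\end{proof}

\begin{lemma}[Growth recursion]\label{lem:rec}
Let $h_{i,t}=\alpha_{i,t}/g$. There is a universal $C_0\ge1$ such that, with probability at least $1/2$, either some action is unsafe or
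\begin{equation}\label{eq:rec}
h_{i,t}\le C_0\max\Big\{1,\ a^{-2}\sum_{(j,s)\in\Pc_{i,t}}h_{j,s}\Big\}\qquad\text{for all }i\in[N],\ t\in[T].
\end{equation}
\end{lemma}

\begin{proof}
Consider an agent $i$ and a power of two $H\in[2/\chi^2,1/g]$. Apply Lemma~\ref{lem:local} with $r^2=2/(\chi^2H)$ at the first round in which $h_{i,t}\ge H$, or at $T$ if there is no such round. There are at most $2N\log\kappa\le2e^d$ pairs $(i,H)$. So with probability at least $1/2$, none of the corresponding events occurs. Suppose that this is the case and that all actions are safe.

Let $h_{i,t}\ge4/\chi^2$, and let $H$ be the largest power of two not exceeding $h_{i,t}$. Let $t'\le t$ be the first round with $h_{i,t'}\ge H$. By \eqref{eq:safeball}, $\|\vb_{i,t'}-\ub\|^2\le2/H=\chi^2r^2$. Therefore
\[
Q_{i,t}\ge Q_{i,t'}>\sigma^2m^2/r^2\ge\chi^2\sigma^2m^2h_{i,t}/4 .
\]
On the other hand, \eqref{eq:safeball} gives $Q_{i,t}\le2g^2\sum_{(j,s)\in\Pc_{i,t}}h_{j,s}$. Since $a\asymp\sigma m/g$, this proves \eqref{eq:rec} for a universal $C_0\ge4/\chi^2$.
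\end{proof}

\begin{lemma}[Solving the recursion]\label{lem:solve}
Let $M=\lceil eC_0\rceil$. If \eqref{eq:rec} holds, then $h_{i,t}\le C_0\sqrt\kappa$ for all $i$ and all $t\le\min\{T,w_i(a)/(32M)\}$.
\end{lemma}

\begin{proof}
Fix $i$ and write $w=w_i(a)$. Put $t_0=\lfloor w/(32M)\rfloor$, which we may assume is at least $1$, and $\beta=8M\log\kappa/w$. We first show that
\begin{equation}\label{eq:vol}
N_j(r+1)\le\frac{a^2\beta}{M}e^{1+\beta r}\qquad\text{whenever }\rho(i,j)\le t_0\text{ and }r\in[t_0].
\end{equation}
Let $r'=\max\{r,\lceil1/\beta\rceil\}$. Since $\log\kappa\ge1$ and $w\ge32M$, we have $r'\le w/(4M)$. So $k=\lfloor w/(4Mr')\rfloor$ satisfies
\[
\max\{1,\,w/(8Mr')\}\le k\le w\beta/(4M)=2\log\kappa .
\]
Also $\rho(i,j)+kMr'<w$. By the definition \eqref{eq:w} of $w$, this forces $Mr'<\tau_j(a^2\kappa^{1/k})$. In other words,
\[
Mr'N_j(Mr')<a^2\kappa^{1/k}\le a^2e^{\beta r'}.
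\]
Now \eqref{eq:vol} follows from $Mr'\ge r+1$, $1/r'\le\beta$ and $\beta r'\le1+\beta r$.

We claim that $h_{j,s}\le C_0e^{2\beta s}$ whenever $s\le T$ and $\rho(i,j)+s\le t_0$, and we use induction on $s$. Every pair in $\Pc_{j,s}$ satisfies the same condition, and at most $N_j(r+1)$ of these pairs belong to round $s-r$. By the induction hypothesis and \eqref{eq:vol},
\[
a^{-2}\sum_{(j',s')\in\Pc_{j,s}}h_{j',s'}\le C_0e^{2\beta s}\cdot\frac eM\cdot\beta\sum_{r\ge1}e^{-\beta r}\le e^{2\beta s}.
\]
So \eqref{eq:rec} gives the claim. Finally, take $j=i$ and use $2\beta t_0\le\frac12\log\kappa$.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm:safe}}

Put $\kappa_0=\lceil(26C_0)^2\rceil$ and $C_1=\max\{4\kappa_0,64M\}$. If $W(a)\le C_1\Psi(a)$, then part (b) follows from the safe Cantor instance of Appendix~\ref{app:lower}.

Suppose instead that $W(a)>C_1\Psi(a)$. Then $\kappa\ge\kappa_0$. Otherwise, taking $j=i$ and $k=1$ in \eqref{eq:w} would give $w_i(a)\le\kappa_0\tau_i(a^2)$, and \eqref{eq:dyadic} would give $W(a)\le4\kappa_0\Psi(a)$.

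Use the instance of the previous subsection. With probability at least $1/2$, some action is unsafe or \eqref{eq:rec} holds. In the second case, Lemma~\ref{lem:solve} and $g\le13/\kappa$ give $\alpha_{i,t}\le13C_0/\sqrt\kappa\le1/2$ for all $t\le\min\{T,w_i(a)/(32M)\}$. Each of these plays has regret at least $1/4$. Since $N\le\Psi(a)\le W(a)/(64M)$,
\[
R_T\ge\frac14\Big(\frac{W(a)}{32M}-N\Big)\ge\frac{W(a)}{256M}\gtrsim\Psi(a)+W(a).
\]
Passing from the prior to a fixed $\ub$ proves part (b).

For the final assertion, let $\delta\le1/8$ and $d\ge\Lambda$. Then $d\ge\max\{4,\log(N\log\kappa)\}$, so part (b) applies, and it gives the lower bound because $\delta<1/7$. Also $\bar a^2\le2a^2$, so $\Psi(\bar a)\le\sqrt2\,\Psi(a)$ and, by \eqref{eq:dyadic}, $W(\bar a)\le2W(a)$. Summing part (a) over the agents gives the matching upper bound. \qed

\end{document}
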